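# A Self-Consistent Mean Field Approximation for Heterogeneous Systems with Interactions of Size up to $1/\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field methods estimate, for each of the $n$ objects of a heterogeneous Markov system, the probability that it is in a given state. When interactions have size $1/n$, Allmeier and Gast showed that the error is $O(1/n)$, and $O(1/n^2)$ after refinement. In this paper, we study larger interactions. We consider finite-state objects whose jump rates are smooth bounded functions of a weighted sum of signals emitted by the other objects. The weight matrix is fixed and has bounded operator norm, and its direct and indirect interactions have typical size at most $\varepsilon\le 1/\sqrt n$. For $\varepsilon=1/\sqrt n$, both classical approximations can make errors of order one. We analyze an approximation in which each object is driven by a Gaussian noise and by its own past, both determined self-consistently. On any finite horizon and from any initial configuration, its root mean square error over the objects is $O(n\varepsilon^3)$, and this order is attained. This gives $O(1/n^2)$ for $\varepsilon=1/n$ and $O(1/\sqrt n)$ for $\varepsilon=1/\sqrt n$. The second bound applies, with high probability over the couplings, to the continuous-time Glauber dynamics of the Sherrington–Kirkpatrick model at any fixed temperature.

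## 1 Introduction

Mean field approximation replaces a Markov chain made of $n$ interacting objects by $n$ independent objects, each driven by the average behavior of the others. It is a standard tool for load balancing, caching and epidemic models. Its classical justification requires identical objects, or finitely many classes. Allmeier and Gast [1] removed this restriction. For a system in which all objects differ, they approximate the probability $\mathbb P(S_k(t)=s)$ that object $k$ is in state $s$. The error is $O(1/n)$ for the mean field approximation and $O(1/n^2)$ for the refined one.

Their main assumption is that two objects interact with strength $O(1/n)$, so that the total influence on an object is almost deterministic. Many heterogeneous systems are not of this kind. In models of neural networks, ecological communities and spin glasses, influences have both signs and size $1/\sqrt n$. The total influence on an object then stays random, and an object perturbs the others enough to feel its own echo. Object-by-object approximations for this regime have been proposed in physics [4, 6, 19], on the basis of formal expansions.

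In this paper, we prove an error bound that covers both regimes and everything in between. The jump rates of object $k$ are smooth bounded functions of a field $\sum_j J_{kj}Y_j(t)$, where $Y_j$ is a signal emitted by object $j$. The matrix $J$ is deterministic and has bounded operator norm. We assume that its entries, and the indirect interactions that it creates, have typical size at most $\varepsilon\le1/\sqrt n$ (Section 3.2).

We compare the mean field approximation $\phi$ with a *self-consistent approximation* $\psi$. In the latter, the field of each object is a deterministic function, plus a Gaussian noise, plus a linear function of the object's own past. Let $\mathrm{Err}$ denote the root mean square, over the objects, of the error on $\mathbb P(S_k(t)=s)$. We show that on any finite horizon
$$\mathrm{Err}(\phi)=O(n\varepsilon^2),\qquad \mathrm{Err}(\psi)=O(n\varepsilon^3),$$
and that both orders are attained. For $\varepsilon=1/n$, these are the two orders found in [1]. For $\varepsilon=1/\sqrt n$, the mean field and refined mean field approximations can both fail, while $\psi$ is $O(1/\sqrt n)$-accurate.

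The proof uses the comparison of generators of [1], with $\psi$ in place of the flow of the ODE. The exact probabilities are affine in the initial law of each object. The heart of the paper is a deterministic argument showing that $\psi$ is almost affine too.

As an application, we show that Gaussian and orthogonally invariant random matrices of bounded norm satisfy our assumption with high probability. Since the main theorem is deterministic, the objects and the initial configuration may depend on the matrix in any way.

**Roadmap.** Section 2 discusses earlier work and Section 3 presents the model. The approximations and the theorems are in Section 4, and examples in Section 5. Section 6 contains the proofs and Section 7 concludes. Technical lemmas are proved in the appendix.

## 2 Related Work

**Generators and refined mean field methods.** Comparing generators gives the $O(1/n)$ accuracy of the mean field approximation for identical objects [9, 15], as well as higher-order expansions [10]. The heterogeneous case [1] has been extended to graphons [2] and to the steady state [22, 23]. See [16] for non-exchangeable diffusions. In these works, the total influence received by an object is bounded. Here $\sum_j|J_{kj}|$ can be of order $\sqrt n$.

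Our model does not contain that of [1], which allows simultaneous jumps and more general pairwise rates. The bounds of [1] also hold for each object, whereas ours hold in mean square over the objects.

**Dynamical mean field theory.** Describing an object by a Gaussian noise and a memory term goes back to Sompolinsky and Zippelius [20]. Versions for a given matrix are known as dynamical TAP equations [19] and extended Plefka expansions [4, 6]. The authors of [6] expect their expansion to be exact for large networks with long-range couplings, and verify this for linear dynamics. We fix the noise and the memory by the dynamical analogue of the adaptive TAP condition of Opper and Winther [18]. A related equivalence between nonlinear and linear networks is studied in [7]. We therefore do not claim the form of the approximation as new. Our contribution is its error analysis.

**Rigorous results for interactions of size $1/\sqrt n$.** Limit theorems for random couplings were obtained in [5] for Langevin dynamics and in [12] for Glauber dynamics. Recent work treats orthogonally invariant couplings [8] and gives rates for asymmetric Langevin dynamics [3]. For discrete-time iterations, Han [13] gives entrywise results for random matrices, and Gorini, Jones, Kunisky and Pesenti [11] identify limiting empirical laws for some deterministic matrices. We know of no published quantitative bound on the individual probabilities of a continuous-time jump process with a fixed matrix in this regime.

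## 3 The Heterogeneous Model

### 3.1 Interaction Model

There are $n$ objects with a finite state space $\mathcal S$. The state of object $k$ at time $t$ is $S_k(t)$. The object emits the *signal* $Y_k(t)=\sigma_k(S_k(t))$, where $\sigma_k:\mathcal S\to[-1,1]$, and receives the *field*
$$H_k(t)=\sum_{j}J_{kj}Y_j(t).$$
The real matrix $J$ has zero diagonal and need not be symmetric.

Object $k$ jumps from $s$ to $s'$ at rate $r_{k,s\to s'}(H_k(t))$. Each function $r_{k,s\to s'}:\mathbb R\to[0,\bar r]$ has five continuous derivatives bounded by $\bar r$. No relation between different objects is assumed.

### 3.2 Size of the Interactions

A *word of length $p$* is a matrix $W=D_0A_1D_1\cdots A_pD_p$, where each $A_i$ is $J$ or $J^\top$ and each $D_i$ is diagonal with entries in $[-1,1]$. Its entries describe influences and correlations transmitted through $p$ interactions.

**Definition.** Let $L\ge1$ and $0<\varepsilon\le1/\sqrt n$. The model has *interactions of size $\varepsilon$*, with constant $L$, if:

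1. the operator norm of $J$ is at most $L$;
2. each row and each column of $J$ has Euclidean norm at most $L\varepsilon\sqrt n$;
3. each word $W$ of length $p\ge1$ satisfies $\big(n^{-2}\sum_{k\ne l}W_{kl}^4\big)^{1/4}\le L^p\varepsilon$.

Condition 3 involves words because small entries can hide a strong indirect link. Suppose that an orthogonal matrix with small entries connects a first group of objects to a second, and that its transpose connects the second group to a third. Then $J^2$ contains an identity block.

### 3.3 Main Notations

As in [1], we set $X_{(k,s)}(t)=\mathbf 1_{\{S_k(t)=s\}}$ and denote by $\mathcal X$ the set of these binary configurations. A point $x\in\mathrm{conv}(\mathcal X)$ specifies a law $x_k$ for each object.

We fix a horizon $T$. The letter $C$ denotes constants that depend only on $|\mathcal S|$, $\bar r$, $L$ and $T$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|$ for the Euclidean, Frobenius and operator norms. The error of an approximation $y$ at time $t$ is
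$$\mathrm{Err}(y)=\Big(\frac1n\sum_{k,s}\big(\mathbb P(S_k(t)=s)-y_{(k,s)}(X(0),t)\big)^2\Big)^{1/2}.$$

A *kernel* $M(t,u)$, $u\le t$, acts by $(My)(t)=\int_0^tM(t,u)y(u)\,du$. Products are compositions, and $\top$ denotes the adjoint. For a bounded kernel, the series $(1-M)^{-1}=\sum_pM^p$ always converges. If a process $y$ has covariance function $V$, then $My$ has covariance function $MVM^\top$.

A family $(M_k)_k$ is identified with a diagonal $n\times n$ matrix of operators, and $J$ acts instantaneously. The map $\operatorname{diag}$ keeps the entries $(k,k)$. It never refers to time.

## 4 Main Results

### 4.1 Accuracy of the Mean Field Approximation

Let $H_k(x)=\sum_{j,s}J_{kj}\sigma_j(s)x_{(j,s)}$. The drift is
$$f_{(k,s)}(x)=\sum_{s'\ne s}\Big(x_{(k,s')}r_{k,s'\to s}(H_k(x))-x_{(k,s)}r_{k,s\to s'}(H_k(x))\Big).$$
The mean field approximation $\phi(x,t)$ solves $\dot\phi=f(\phi)$ with $\phi(x,0)=x$.

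**Theorem 1.** *Assume that the model of Section 3.1 has interactions of size $\varepsilon$. For all $X(0)\in\mathcal X$ and $t\le T$, we have $\mathrm{Err}(\phi)\le Cn\varepsilon^2$.*

The quantity $n\varepsilon^2$ bounds the variance of the fields, which $\phi$ neglects. The refined approximation $\phi+v$ of [1, 10] accounts for it to first order. To define it, take $N$ copies of each object and replace $Y_j$ by the average signal of the copies of $j$. Then $v$ is the coefficient of $1/N$ in the state probabilities. When $n\varepsilon^2$ is of order one, the first order is no longer enough.

### 4.2 The Self-Consistent Approximation

**Effective objects.** Let $\theta_k=(a_k,K_k,\Gamma_k)$ consist of a function, a kernel and a covariance function, all continuous. Let $\xi_k$ be a centered Gaussian process with covariance $\Gamma_k$. The *effective object* $\hat S_k$ starts with law $x_k$, independently of $\xi_k$. It emits $\hat Y_k=\sigma_k(\hat S_k)$ and jumps at rates $r_{k,s\to s'}(\hat H_k(t))$, where
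$$\hat H_k(t)=a_k(t)+\xi_k(t)+\int_0^tK_k(t,u)\hat Y_k(u)\,du .$$

We denote by $m_k$ and $V_k$ the mean and the covariance function of $\hat Y_k$. The *response* $R_k$ is the kernel such that $R_kg$ is the derivative of $m_k$ when $a_k$ moves in the direction $g$.

**Self-consistency.** With $G=(1-(J-K)R)^{-1}(J-K)$, we require
$$a=(J-K)m,\qquad \operatorname{diag}G=0,\qquad \Gamma=\operatorname{diag}\big(G(V-R\Gamma R^\top)G^\top\big).\tag{1}$$

To see where (1) comes from, write the true field as $H=a+\xi+KY$ with $\xi=(J-K)(Y-m)$. Split $Y-m$ into its linear response $R\xi$ and a remainder $\zeta$. Then $\xi=G\zeta$. The second equation says that $\xi_k$ contains no echo of $\zeta_k$. The third computes the covariance of $\xi_k$ as if the $\zeta_j$ were uncorrelated.

The lowest-order terms in $J$ are $K_k\approx\sum_jJ_{kj}J_{jk}R_j$ and $\Gamma_k\approx\sum_jJ_{kj}^2V_j$. These have the form of the extended Plefka equations [4, 6].

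**Proposition 2.** *If $\|J\|\le L$, then (1) has a unique solution on $[0,T]$ for each $x\in\mathrm{conv}(\mathcal X)$. The functions $m_k,R_k,V_k,K_k,\Gamma_k$ are bounded by a constant $C_0$ that depends only on $|\mathcal S|,\bar r,L,T$.*

We define $\psi_{(k,s)}(x,t)=\mathbb P(\hat S_k(t)=s)$ for this solution. The equations are causal, so $\psi$ does not depend on $T$.

### 4.3 Accuracy of the Self-Consistent Approximation

**Theorem 3.** *Assume that the model of Section 3.1 has interactions of size $\varepsilon$. For all $X(0)\in\mathcal X$ and $t\le T$,*
$$\mathrm{Err}(\psi)\le Cn\varepsilon^3 .$$

*Key ideas of the proof.* The full proof is in Sections 6.1 to 6.5. We first show that, starting from a configuration $x$, waiting a short time $h$ amounts to starting from the product law $x+hf(x)$. We then show that changing the state of one object $j$ barely changes its own parameters $\theta_j$, and shifts each other $a_k$ by an explicit amount. Last, we average the solutions obtained after all possible jumps, and add the variance of these shifts to $\Gamma_k$. The result solves (1) up to a small defect, because the leading quadratic terms cancel. Stability of (1) concludes. ∎

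The next theorem shows that the two bounds cannot be improved. It also shows that $\psi$ has a smaller worst-case error than $\phi+v$ as soon as $\varepsilon\gg1/n$.

**Theorem 4.** *There exist $L,\bar r,t,c,n_0>0$ with the following property. For all $n\ge n_0$ and $0<\varepsilon\le1/\sqrt n$, there are a four-state model with interactions of size $\varepsilon$ and an initial configuration such that, at time $t$,*
$$\mathrm{Err}(\phi)\ge cn\varepsilon^2,\qquad \mathrm{Err}(\phi+v)\ge cn^2\varepsilon^4-n\varepsilon^3/c,\qquad \mathrm{Err}(\psi)\ge cn\varepsilon^3 .$$

## 5 Examples

### 5.1 Weak Interactions

Suppose that $|J_{kl}|\le L/n$, which is the scaling of [1]. The entries of a word of length $p\ge1$ are then at most $L^p/n$, so the interactions have size $1/n$. Theorems 1 and 3 give $O(1/n)$ and $O(1/n^2)$.

### 5.2 Random Couplings

**Proposition 5.** *Let $J$ be a random matrix with zero diagonal. Assume that:*

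1. *its law is invariant under conjugation by diagonal sign matrices, or under conjugation by permutation matrices;*
2. *$\mathbb P(|F(J)-\mathbb EF(J)|\ge u)\le2e^{-c_0nu^2}$ for each $F$ that is $1$-Lipschitz in Frobenius norm;*
3. *$\mathbb P(\|J\|\le L_0)\ge1/2$.*

*Then, with probability at least $\mathbb P(\|J\|\le L_0)-e^{-n}$, the interactions have size $1/\sqrt n$, with a constant $L$ that depends only on $c_0$ and $L_0$.*

By Gaussian concentration and the standard bound on the norm of a sub-Gaussian matrix [21], the proposition covers matrices, symmetric or not, with independent entries $\gamma(Z_{kl})/\sqrt n$. Here the $Z_{kl}$ are standard Gaussians and $\gamma$ is Lipschitz with $\mathbb E\gamma(Z_{kl})=0$.

By concentration on the special orthogonal group [17], it also covers the off-diagonal part of $O\Lambda O^\top$, where $O$ is Haar distributed and $\Lambda$ is any bounded diagonal matrix.

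### 5.3 Glauber Dynamics

Take $\mathcal S=\{-1,1\}$, $\sigma_k(s)=s$ and $r_{k,s\to-s}(z)=\frac12\big(1-s\tanh(\beta(z+b_k))\big)$. The constant $\bar r$ does not depend on the external fields $b_k$. In the Sherrington–Kirkpatrick model, $J$ is symmetric with independent $\mathcal N(0,1/n)$ entries above the diagonal. Theorem 3 and Proposition 5 give the following.

**Corollary 6.** *Fix $\beta$ and $T$. With probability tending to one over the Sherrington–Kirkpatrick matrix $J$, for all external fields, all initial configurations and all $t\le T$,*
$$\sum_{k=1}^n\big(\mathbb E[S_k(t)\mid J]-m_k(t)\big)^2\le C(\beta,T).$$

The sum is not normalized: the total squared error of the $n$ magnetizations stays bounded. The initial configuration may be, for instance, a ground state of $J$.

## 6 Proofs

We first fix notation and state two technical lemmas. Sections 6.2 to 6.4 carry out the three steps announced after Theorem 3. The theorems are then proved in Sections 6.5 and 6.6.

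### 6.1 Notation and Technical Lemmas

Let $\rho=\varepsilon\sqrt n\le1$. Theorem 3 states that $\|\mathbb EX(t)-\psi(X(0),t)\|_2\le C\rho^3$. When two systems are compared, one is primed, and $\delta$ means primed minus unprimed. We set $(g\otimes g)(t,u)=g(t)g(u)$.

**Time arguments.** Norms are taken over object indices. A bound without time arguments holds for each of their values. For an operator such as $G$, the instantaneous part $J$ counts as one more value.

A product of operators is an integral, over intermediate times, of ordinary matrix products. By Minkowski's inequality, it suffices to prove norm inequalities with all times frozen, and we do so without further comment.

We write $Z\lesssim|P||Q|$ if each entry of $Z$ is bounded in absolute value by an integral of the corresponding product $|P||Q|$ over the time arguments of the factors. The measure must have mass at most $C$ and must not depend on object indices. We use the same notation for any number of factors.

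**Doubling the time axis.** Following Keldysh [14], we combine kernels and covariances:
$$\mathbf J=\begin{pmatrix}J&0\\0&J^\top\end{pmatrix},\qquad \mathbf R=\begin{pmatrix}R&V\\0&R^\top\end{pmatrix},\qquad \mathbf K=\begin{pmatrix}K&\Gamma\\0&K^\top\end{pmatrix}.$$
If the second copy of $[0,T]$ is reflected onto $[-T,0]$, then $\mathbf R$ and $\mathbf K$ are Volterra kernels on $[-T,T]$. With $\mathbf A=\mathbf J-\mathbf K$, we can thus define
$$\mathbf G=\sum_{p\ge0}(\mathbf{AR})^p\mathbf A=\begin{pmatrix}G&\Sigma\\0&G^\top\end{pmatrix},\qquad \Sigma=GVG^\top-(1+GR)\Gamma(1+GR)^\top.\tag{2}$$
The formula for $\Sigma$ follows from $\mathbf G=\mathbf A+\mathbf{ARG}$. The values of $\mathbf G$ have bounded operator norm whenever $\mathbf K$ and $\mathbf R$ are bounded.

If $\operatorname{diag}G=0$, then $\operatorname{diag}\Sigma=\operatorname{diag}(G(V-R\Gamma R^\top)G^\top)-\Gamma$. Hence (1) is equivalent to
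$$a=(J-K)m,\qquad\operatorname{diag}\mathbf G=0 .$$

We have $1+\mathbf{GR}=(1-\mathbf{AR})^{-1}$ and $1+\mathbf R'\mathbf G'=(1-\mathbf R'\mathbf A')^{-1}$. With $\mathbf U=\delta\mathbf R-\mathbf R\,\delta\mathbf K\,\mathbf R'$, this gives the resolvent identity
$$\begin{aligned}\delta\mathbf G&=\mathbf G\,\delta\mathbf R\,\mathbf G'-(1+\mathbf{GR})\,\delta\mathbf K\,(1+\mathbf R'\mathbf G')\\&=\mathbf{GUG}'-\delta\mathbf K-\mathbf{GR}\,\delta\mathbf K-\delta\mathbf K\,\mathbf R'\mathbf G'.\end{aligned}\tag{3}$$
The first line also holds with primed and unprimed factors exchanged. If $\mathbf G$ and $\mathbf G'$ both have zero diagonal, then
$$\delta\mathbf K=\operatorname{diag}(\mathbf{GUG}').\tag{4}$$

**One effective object.** An *output* $O(\theta_k,x_k)$ is one of the quantities $\mathbb P(\hat S_k(t)=s)$, $m_k(t)$, $\mathbb E\hat Y_k(t)\hat Y_k(u)$ or $R_k(t,u)$, with $u\le t$. For two families of parameters, let
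$$d(t)=\sup_{u\le t}\|\delta a(u)\|_2+\sup_{u,u'\le t}\|\delta\Gamma(u,u')\|_2+\sup_{u\le t}\int_0^u\|\delta K(u,u')\|_2\,du' .$$

**Lemma 7.** *Outputs are continuous in time, linear in $x_k$ and bounded by $C$. For fixed initial laws:*

(a) *$\delta O\lesssim|\delta\theta|$. Moreover, $\|\delta O\|_2\le C\int_0^td$, with an additional term $Cd(u)$ when $O=R(t,u)$.*

(b) *There is a linear map $DO$, with $DO[e]\lesssim|e|$, such that if $\delta\theta=(g,0,0)+e$, then*
$$\delta O-DO\big[\delta\theta+(0,0,g\otimes g)\big]\lesssim|g|^3+|g||e|+|e|^2 .$$
*The term $DO[(g,0,0)]$ is the integral of $g$ against a bounded function, plus a bounded multiple of $g(u)$ when $O=R(t,u)$.*

(c) *$V_k-R_k\Gamma_kR_k^\top$ is a covariance function.*

**Stability.** A *candidate* for the initial law $x$ is a tuple $(\theta',m',\mathbf R')$ in which each $\Gamma_k'$ is a covariance function. Let $\hat m$ and $\hat{\mathbf R}$ be the quantities actually produced by the effective objects with parameters $\theta'$ and initial law $x$. The *defect* of the candidate is the supremum over time arguments of
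$$\|m'-\hat m\|_2+\|\mathbf R'-\hat{\mathbf R}\|_2+\|a'-(J-K')m'\|_2+\|\operatorname{diag}\mathbf G'\|_2 .$$

**Lemma 8.** *Assume only that $\|J\|\le L$. Consider a solution of (1) and a candidate with defect $\Delta$, for the same initial law. Assume that $m,\mathbf K,\mathbf R$ and their primed versions are bounded by $B$. Then $\delta a,\delta m,\delta\mathbf K,\delta\mathbf R$ and the difference of the state probabilities have Euclidean norm at most $C_B\Delta$, where $C_B$ depends only on $B,|\mathcal S|,\bar r,L,T$.*

In this section we use Lemma 8 with $B=C_0+1$. We take $C_0$ large enough to bound $\hat m$ and $\hat{\mathbf R}$ for all parameters.

### 6.2 Comparison of the Generators

For $x\in\mathcal X$, let $x^{j,s'}$ be the configuration in which object $j$ is moved to state $s'$. Let $r_{j,s'}$ be the rate of this jump in $x$, taken to be zero if $j$ is already in $s'$. For any quantity indexed by $(j,s')$, we write
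$$\langle Z\rangle=\sum_{j,s'}r_{j,s'}Z^{j,s'} .$$
The generator of $X$ is $\mathcal LF(x)=\langle F(x^{j,s'})-F(x)\rangle$, and $f(x)=\langle x^{j,s'}-x\rangle$.

The rates are bounded, so $\psi(x,\cdot)$ is Lipschitz. Also $\psi(x,0)=x$. Differentiating $u\mapsto\mathbb E\psi(X(u),t-u)$ almost everywhere gives
$$\mathbb EX(t)-\psi(X(0),t)=\int_0^t\mathbb E\big[(\mathcal L\psi-\partial_t\psi)(X(u),t-u)\big]du.\tag{5}$$

Unlike $\phi$, the map $\psi$ is not a flow. It does behave like one at the start, if the initial condition is a configuration.

**Lemma 9.** *Let $x\in\mathcal X$ and $t<T$. For fixed $n$, as $h\downarrow0$,*
$$\psi(x,t+h)=\psi(x+hf(x),t)+O(h^{3/2}).$$

*Proof.* Take the solution started from $x$. Shift all time arguments of $m,R,V,K,\Gamma$ by $h$, denote the results by a star, and set $a^*=(J-K^*)m^*$. By Lemma 8, it suffices to show that this candidate for $x+hf(x)$ has defect $O(h^{3/2})$.

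Since $x$ is a configuration, $V=O(h)$ on $[0,h]^2$. By (1), $\Gamma\preceq\operatorname{diag}(GVG^\top)$, so the same holds for $\Gamma$. By Cauchy–Schwarz, $V(u,\cdot)$ and $\Gamma(u,\cdot)$ are $O(\sqrt h)$ for $u\le h$.

The operator $G^*$ is the shift of $G$. By (2), $\Sigma^*$ differs from the shift of $\Sigma$ by integrals of $V(u,\cdot)$ and $\Gamma(u,\cdot)$ over $u\le h$. Hence $\operatorname{diag}\mathbf G^*=O(h^{3/2})$.

For the outputs, we use the uniformization formula (10) of Appendix A.1, in which jumps occur at the rings of a Poisson clock. The original field at time $t+h$ is
$$a^*_k(t)+\xi_k(t+h)+\int_0^tK_k^*(t,u)\hat Y_k(u+h)\,du+\int_0^hK_k(t+h,u)(\hat Y_k-m_k)(u)\,du .$$
We distinguish three cases.

- If there is no ring in $[0,h]$, the last term is $O(h^2)$.
- One ring has probability $O(h)$. The last term is then $O(h)$, and the field at that ring is $H_k(x)+O(\sqrt h)$ in $L^1$.
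- Two or more rings have probability $O(h^2)$.

At a cost $O(h^{3/2})$, we may therefore drop the last term and replace the field on $[0,h]$ by $H_k(x)$. The state at time $h$ is then independent of $\xi_k$ and has law $x_k+hf_k(x)+O(h^2)$. This describes the effective object of the candidate. ∎

### 6.3 Changing One Object

Fix $x\in\mathcal X$ and a target state $s'$, which we omit from the notation. Unprimed quantities refer to the solution started from $x$, and primed ones to the solution started from $x^j$.

A quantity $Z$ such as $\delta a$ now has entries $Z_k^j$. We denote by $[Z]$ the $n\times n$ matrix with these entries, with row index $k$. In a product such as $\mathbf GZ\mathbf G$, the index $j$ is fixed and $Z$ is the diagonal matrix $(Z^j_k)_k$.

We use two classes of matrices.

- A matrix is *regular* if it equals $\int W\,d\mu(W)+E$. Here $\mu$ is a signed measure on words of length $p\ge0$ with $\int L^{p}\,d|\mu|\le C$, and $\|E\|_F\le C\rho^2$.
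- A matrix $E$ is *small* if $\|E\|_F\le C\rho^2$ and $\|\operatorname{diag}E\|_F\le C\rho^3$.

Regular matrices are stable under sums, products, transposition and time integration. By Section 3.2, a regular matrix $M$ satisfies
$$\|M\|\le C,\qquad \max_k\sum_{l\ne k}(M_{kl}^2+M_{lk}^2)\le C\rho^2,\qquad\sum_{k\ne l}M_{kl}^4\le C\rho^4.\tag{6}$$
The values of $\mathbf G$ and $\mathbf G'$ are regular. Indeed, the $p$-th term of (2) is an integral of words over ordered times, with total weight at most $C^p/(p-1)!$ for $p\ge1$.

**Lemma 10.** *Let $[Z]$ be regular and $[E]$ be small. Then:*

(a) $\|[\operatorname{diag}(\mathbf GZ\mathbf G)]\|_F\le C\rho^2$;

(b) $\sum_j\|Z^j\mathbf GZ^j\|_F^2\le C\rho^4$;

(c) $\|\langle Z\mathbf GZ\rangle\|_F\le C\rho^2$;

(d) $\|\langle|Z||E|\rangle\|_2\le C\rho^3$.

*Proof.* We use (6) and $\operatorname{diag}\mathbf G=0$.

(a) The matrix is the product of $(\mathbf G_{kl}\mathbf G_{lk})_{k,l}$, whose Frobenius norm is at most $C\rho^2$, with $[Z]$.

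(b) The sum is $\sum_j\sum_{l\ne i}(Z_l^j)^2\mathbf G_{li}^2(Z_i^j)^2$. The terms with $l,i\ne j$ contribute at most $\sum\mathbf G_{li}^2\big((Z_l^j)^4+(Z_i^j)^4\big)\le C\rho^6$. The terms with $l=j$ contribute at most $C\sum_{i\ne j}\mathbf G_{ji}^2(Z_i^j)^2\le C\rho^4$, and similarly for $i=j$.

(c) The entry $(l,i)$ is $\mathbf G_{li}M_{li}$, where $M=[Z]\operatorname{diag}(r)[Z]^\top$ is regular. Apply Cauchy–Schwarz and the last bound of (6).

(d) The $k$-th entry is at most $C\rho\big(\sum_j(E_k^j)^2\big)^{1/2}+C|E_k^k|$. ∎

Let $w_j$ be the change of $m_j$ when object $j$ starts in $s'$ and $\theta_j$ is kept fixed. Define
$$g_k^j=G_{kj}w_j,\qquad P_k^j=R_kg_k^j+\mathbf 1_{\{k=j\}}w_j,\qquad e=(\delta a-g,\ \delta K,\ \delta\Gamma).$$
The matrices $[g]$ and $[P]$ are regular, and $g_j^j=0$.

**Lemma 11.** *The matrices $[e]$ and $[\delta m-P]$ are small. The matrices $[\delta m]$, $[\delta\mathbf R]$ and $[\mathbf U]$ are regular.*

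*Proof.* **Frobenius norms.** For the initial condition $x^j$, consider the candidate with parameters $(a+g^j,K,\Gamma)$ and with their exact outputs $\tilde m,\tilde{\mathbf R}$.

Apply Lemma 7(b) at first order, that is, with the whole increment placed in $e$. It gives $\tilde m-m-P\lesssim|g|^2$. Let $Z=\tilde{\mathbf R}-\mathbf R$. For $k\ne j$, the same lemma writes $Z_k^j$ as a time integral of bounded multiples of $g_k^j$, with coefficients that do not depend on $j$, plus a term $\lesssim|g|^2$. The entries $Z_j^j$ are bounded. Hence $[Z]$ is regular.

Since $(J-K)(1+RG)=G$, we have $(J-K)P=g$. The residual $a+g-(J-K)\tilde m$ therefore has Frobenius norm at most $C\|[g^2]\|_F\le C\rho^2$. Applying (3) twice gives
$$\operatorname{diag}\tilde{\mathbf G}=\operatorname{diag}(\mathbf GZ\mathbf G)+\operatorname{diag}(\mathbf GZ\mathbf GZ\tilde{\mathbf G}).$$
This has Frobenius norm at most $C\rho^2$, by Lemma 10(a,b).

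We now view the $n$ systems indexed by $j$ as a single system of $n^2$ objects. Its matrix $J\oplus\dots\oplus J$ has norm at most $L$. Lemma 8 shows that $[e]$, $[\delta m-P]$ and $[\delta\mathbf R-Z]$ have Frobenius norm at most $C\rho^2$. The regularity claims follow.

**Diagonals.** By (4), $\delta\mathbf K_j^j=\sum_{l\ne j}\mathbf G_{jl}\mathbf U_l^j\mathbf G'_{lj}$. Cauchy–Schwarz and (6) give
$$\sum_j(\delta\mathbf K_j^j)^2\le C\rho^2\sum_{l\ne j}\mathbf G_{jl}^2(\mathbf U_l^j)^2\le C\rho^6 .$$

Let $y_k^j=\delta m_k^j-R_k\delta a_k^j-\mathbf 1_{\{k=j\}}w_j$, so that $\|[y]\|_F\le C\rho^2$. Solving $\delta a=(J-K)\delta m-\delta K\,m'$ for $\delta a$ gives
$$\delta a-g=G(y-R\,\delta K\,m')-\delta K\,m'.$$
The rows of $G$ have norm at most $C\rho$, so the diagonal of $[\delta a-g]$ has norm at most $C\rho^3$. Finally, $\delta m_j^j-w_j\lesssim|e_j^j|$ by Lemma 7(a). ∎

### 6.4 Averaging over the Jumps

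**Lemma 12.** *Let $x\in\mathcal X$ and $t\le T$. For fixed $n$, as $h\downarrow0$,*
$$\|\psi(x+hf(x),t)-\psi(x,t)-h\mathcal L\psi(x,t)\|_2\le C\rho^3h+O(h^2).$$

*Proof.* Consider the following candidate for the initial law $x+hf(x)$:
$$\begin{aligned}\theta^h&=\theta+h\langle\delta\theta+(0,0,g\otimes g)\rangle,& m^h&=m+h\langle\delta m\rangle,\\ R^h&=R+h\langle\delta R\rangle,& V^h&=V+h\langle\delta V+\delta m\otimes\delta m\rangle.\end{aligned}$$
For small $h$, each $\Gamma^h_k$ is a nonnegative combination of covariance functions, so it is a covariance function.

Call $Z$ *negligible* if $\|\langle Z\rangle\|_2\le C\rho^3$. This can be checked for each target state separately. We show that the defect of the candidate is at most $C\rho^3h+O(h^2)$.

**Step 1: outputs.** By Lemma 7, each output satisfies
$$O(\theta_k^h,x_k+hf_k(x))=O(\theta_k,x_k)+h\langle\dot O_k\rangle+O(h^2),$$
where
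$$\dot O_k^j=DO\big[\delta\theta_k^j+(0,0,g_k^j\otimes g_k^j)\big]+\mathbf 1_{\{k=j\}}\big(O(\theta_j,x_j^j)-O(\theta_j,x_j)\big).$$
Let $\delta O_k^j$ be the actual change of the output between the two solutions.

- For $k\ne j$, Lemma 7(b) gives $\dot O_k^j-\delta O_k^j\lesssim|g|^3+|g||e|+|e|^2$.
- For $k=j$, we have $\delta\theta_j^j=e_j^j$, so $\dot O_j^j-\delta O_j^j\lesssim|e_j^j|$.

The matrices $[g^2]$ and $[e]$ are small. By Lemma 10(d), $\dot O-\delta O$ is negligible. Thus
$$\|O(\theta^h,x+hf(x))-O(\theta,x)-h\langle\delta O\rangle\|_2\le C\rho^3h+O(h^2).\tag{7}$$
This bounds the defect of $m^h$ and $R^h$. It also bounds that of $V^h$, because the second moment changes by $\delta V+\delta m\otimes m+m\otimes\delta m+\delta m\otimes\delta m$.

**Step 2: the equation for $a$.** Both solutions satisfy $a=(J-K)m$. Hence
$$a^h-(J-K^h)m^h=-h\langle\delta K\,\delta m\rangle+O(h^2).$$
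The term $\delta K\,\delta m$ is negligible by Lemmas 10(d) and 11.

**Step 3: the diagonal of $\mathbf G^h$.** Let $\Phi(\kappa,\varrho)=\operatorname{diag}(\mathbf G(\varrho-\mathbf R\kappa\mathbf R)\mathbf G)-\kappa$. By (3),
$$\operatorname{diag}\mathbf G^h=h\langle\Phi(g\otimes g,\delta m\otimes\delta m)\rangle+h\langle\Phi(\delta\mathbf K,\delta\mathbf R)\rangle+O(h^2),$$
where tensor products are placed in the upper right block. The map $Z\mapsto\operatorname{diag}(\mathbf GZ\mathbf G)$ is bounded in Euclidean norm and does not depend on $j$, so it preserves negligibility.

The first $\Phi$ has only an upper right block, whose $k$-th entry is
$$\sum_lG_{kl}\big(\delta m_l\otimes\delta m_l-R_lg_l\otimes R_lg_l\big)G_{kl}^\top-g_k\otimes g_k.\tag{8}$$
Replacing $\delta m$ by $P$ changes (8) by a negligible term. After this replacement, the parenthesis equals $\mathbf 1_{\{l=j\}}w_j\otimes w_j$, and (8) *vanishes exactly*. This is the cancellation for which (1) is designed.

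For the second $\Phi$, equation (4) gives
$$\Phi(\delta\mathbf K,\delta\mathbf R)=\operatorname{diag}(\mathbf{GR}\,\delta\mathbf K\,\delta\mathbf R\,\mathbf G)-\operatorname{diag}(\mathbf{GU}\,\delta\mathbf G).$$
We insert (3) in the last term and set $\mathbf B=\mathbf{UGU}-\mathbf U\,\delta\mathbf K\,\mathbf R'$. This yields
$$\Phi(\delta\mathbf K,\delta\mathbf R)=\operatorname{diag}(\mathbf{GR}\,\delta\mathbf K\,\delta\mathbf R\,\mathbf G)+\operatorname{diag}(\mathbf{GUG})\,\mathbf R\,\delta\mathbf K-\operatorname{diag}(\mathbf{GBG})-\operatorname{diag}(\mathbf{GB}\,\delta\mathbf G).\tag{9}$$

The first two terms are negligible by Lemma 10(a,d), since $[\delta\mathbf K]$ is small.

For the third term, Lemma 10(c,d) gives $\|\langle\mathbf B\rangle\|_F\le C\rho^2$. The columns of $\mathbf G$ have norm at most $C\rho$, so $\|\operatorname{diag}(\mathbf G\langle\mathbf B\rangle\mathbf G)\|_2\le C\rho^3$.

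For the fourth term, Cauchy–Schwarz gives
$$\|\langle\operatorname{diag}(\mathbf{GB}\,\delta\mathbf G)\rangle\|_2^2\le C\sum_j\|\mathbf B^j\|_F^2\cdot\max_k\sum_{j,l}(\delta\mathbf G^j_{lk})^2 .$$
The first sum is at most $C\rho^4$, by Lemmas 10(b) and 11. For the second, we use (3) with the primed factors on the left, and bound these factors in operator norm:
$$\sum_{j,l}(\delta\mathbf G_{lk}^j)^2\le C\sum_j(\delta\mathbf K_k^j)^2+C\sum_l\mathbf G_{lk}^2\sum_j\big((\delta\mathbf K_l^j)^2+(\delta\mathbf R_l^j)^2\big)\le C\rho^2 .$$
The last step uses that regular matrices have rows of bounded norm. So all terms of (9) are negligible.

**Conclusion.** By Lemma 8, $\psi(x+hf(x),t)$ is within $C\rho^3h+O(h^2)$ of the state probabilities of the candidate. By (7), these are within the same distance of $\psi(x,t)+h\langle\delta\psi\rangle$, and $\langle\delta\psi\rangle=\mathcal L\psi(x,t)$. ∎

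### 6.5 Proof of Theorems 3 and 1

By Lemmas 9 and 12, $\|(\mathcal L\psi-\partial_t\psi)(x,t)\|_2\le C\rho^3$ for all $x\in\mathcal X$ and almost all $t\le T$. Equation (5) then gives $\mathrm{Err}(\psi)\le C\rho^3/\sqrt n=Cn\varepsilon^3$. This proves Theorem 3.

For Theorem 1, take the diagonal of $G=(J-K)(1+RG)$ to get $K=\operatorname{diag}(JRG)$. By this identity, (1) and (6), all $K_k$ and $\Gamma_k$ are bounded by $C\rho^2$.

The mean field approximation is the law of the effective objects with parameters $(H(\phi),0,0)$, while $a=H(\psi)-Km$. Lemma 7(a) gives
$$\|\psi(x,t)-\phi(x,t)\|_2\le C\sqrt n\rho^2+C\int_0^t\sup_{u'\le u}\|\psi(x,u')-\phi(x,u')\|_2\,du .$$
By Grönwall's lemma and Theorem 3, $\mathrm{Err}(\phi)\le C\rho^2=Cn\varepsilon^2$. ∎

### 6.6 Proof of Theorem 4

**The matrix.** Choose a Lipschitz function $\gamma$ with $|\gamma|\le1$, $\mathbb E\gamma(Z)=0$ and $\mathbb E\gamma(Z)^3>0$, where $Z$ is a standard Gaussian. Let $J^0$ have independent off-diagonal entries $\gamma(Z_{kl})/\sqrt n$, and let $J=\rho J^0$. By Proposition 5 and Hoeffding's inequality, for large $n$ some realization has interactions of size $\varepsilon$ and satisfies, for all $k$,
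$$\sum_jJ_{kj}^2\ge c\rho^2,\qquad\sum_jJ_{kj}^3\ge c\rho^3/\sqrt n .$$

**The objects.** Each object consists of two bits, initially zero. The first bit is the signal, and jumps from $0$ to $1$ at rate $1$. The second bit jumps from $0$ to $1$ at rate $q(H_k)$ and back at rate $1-q(H_k)$, where $q(z)=\frac12+\frac14\sin(z+\pi/4)$. In the true system and in each approximation, the second bit equals $1$ at time $t$ with probability
$$\int_0^te^{u-t}\,\mathbb Eq(H_k(u))\,du,$$
computed with the corresponding field.

**The fields.** Signals do not depend on fields, so $R=K=0$ and $G=J$. Let $p=1-e^{-u}$, $b=p\sum_jJ_{kj}$ and $\Gamma=p(1-p)\sum_jJ_{kj}^2$. The signals are independent, and a cumulant expansion gives
$$\mathbb Ee^{iH_k(u)}=\exp\Big(ib-\frac\Gamma2-\frac i6p(1-p)(1-2p)\sum_jJ_{kj}^3+O(\rho^4/n)\Big).$$
With $N$ copies, this becomes $\exp(ib-\Gamma/(2N)+O(N^{-2}))$. Hence $\phi$, $\phi+v$ and $\psi$ replace it, respectively, by
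$$e^{ib},\qquad e^{ib}(1-\Gamma/2),\qquad e^{ib-\Gamma/2}.$$

**The errors.** Since $\|J\|\le L$, at least $3n/4$ objects satisfy $|\sum_jJ_{kj}|\le2L$. Take $t=1/(4L)$. For these objects and $u\le t$, we have $|b|\le1/2$ and $p\le1/4$. So $\sin(b+\pi/4)$, $\cos(b+\pi/4)$ and $1-2p$ are bounded below by a positive constant.

Integrating over $u$, we obtain the following differences for the probability of the second bit:

- between $\psi$ and the true value, of exact order $\rho^3/\sqrt n$;
- between $\psi$ and $\phi$, at least $c\rho^2$;
- between $\psi$ and $\phi+v$, at least $c\rho^4$.

The triangle inequality gives the three bounds for large $n$. ∎

## 7 Conclusion

We have shown that an object-by-object approximation of a heterogeneous Markov system remains possible when interactions are too large for the mean field approximation. Under the assumptions of Section 3, one approximation covers all sizes from $1/n$ to $1/\sqrt n$, with a worst-case root mean square error of exact order $n\varepsilon^3$.

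Our constants grow with the horizon, so the results say nothing about the steady state. We have not treated simultaneous jumps or the numerical solution of (1). Finally, the lower bound uses skewed couplings. We do not know whether the rate $1/\sqrt n$ is optimal for the Sherrington–Kirkpatrick model itself.

## A Technical Lemmas

### A.1 One Effective Object: Proof of Lemma 7

We drop the index $k$. Let $\lambda=|\mathcal S|\bar r$, and let $Q(z)$ be the stochastic matrix with off-diagonal entries $r_{s\to s'}(z)/\lambda$. The effective object moves according to $Q(\hat H(\tau_i))$ at the rings $\tau_1<\dots<\tau_\nu$ of a Poisson clock of rate $\lambda$ on $[0,t]$. For a bounded functional $F$ of its path,
$$\mathbb EF=\mathbb E_\tau\sum_{s_0,\dots,s_\nu}x_{s_0}F(\tau,s)\,\Pi,\qquad \Pi=\mathbb E_\xi\prod_{i=1}^\nu Q_{s_{i-1}s_i}(c_i+\xi(\tau_i)).\tag{10}$$
Here $c_i=a(\tau_i)+(Ky)(\tau_i)$, and $y$ is the signal of the path $(\tau,s)$.

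Differentiate (10) in $a$ and use Mecke's formula for Poisson processes. This shows that $R(t,u)$ is given by (10) with $F=y(t)$ and with an additional ring at $u$, whose factor is $\lambda Q'$ instead of $Q$. Continuity, linearity in $x$ and boundedness follow.

The quantity $\Pi$ depends on the vector $c$ and on the matrix $(\Gamma(\tau_i,\tau_l))_{i,l}$. Its derivatives in $c$ up to order four are bounded by $C^{\nu+1}$. By Gaussian interpolation, its derivative along a segment of covariances is
$$\tfrac12\sum_{i,l}\delta\Gamma(\tau_i,\tau_l)\,\partial_{c_i}\partial_{c_l}\Pi.\tag{11}$$

(a) It follows that $|\delta\Pi|\le C^{\nu+1}\big(\sum_i|\delta c_i|+\sum_{i,l}|\delta\Gamma(\tau_i,\tau_l)|\big)$, which gives $\delta O\lesssim|\delta\theta|$. The Euclidean norm of this bound over the objects is at most $C^{\nu+1}\sum_id(\tau_i)$. Its expectation is at most $C\int_0^td$. The additional ring contributes $Cd(u)$.

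(b) Define $DO$ by differentiating $\Pi$ under the expectation in (10). Expand $\Pi$ to second order in $g$, and then to first order in $e$. The remainder is $\lesssim|g|^3+|g||e|+|e|^2$. By (11), the quadratic term in $g$ equals the derivative in the direction $(0,0,g\otimes g)$. The form of $DO[(g,0,0)]$ follows from Mecke's formula.

(c) Gaussian integration by parts in (10) gives $\mathbb E\hat Y(t)\xi(u)=(R\Gamma)(t,u)$. So $V-R\Gamma R^\top$ is the covariance of $\hat Y-R\xi$. ∎

### A.2 Stability: Proof of Lemma 8

Constants may depend on $B$. The diagonal of (3) reads
$$\delta\mathbf K=\operatorname{diag}\big(\mathbf G(\delta\mathbf R-\mathbf R\,\delta\mathbf K\,\mathbf R')\mathbf G'\big)-(1+\delta\mathbf K\,\mathbf R')\operatorname{diag}\mathbf G'.$$
Let $\kappa=\|\delta\mathbf K\|_2$ and $\varrho=\|\delta\mathbf R\|_2$, viewed as scalar Volterra kernels on $[-T,T]$. Let $I$ be the Volterra kernel equal to one. Pointwise,
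$$\kappa\le C(1+I)\varrho(1+I)+C\Delta+CI\kappa I .$$
Since $I^p\le\frac{(2T)^{p-1}}{(p-1)!}I$, iterating this inequality gives
$$\kappa\le C(1+I)\varrho(1+I)+C\Delta.\tag{12}$$

Let $\bar d(t)=\Delta+\int_0^td$. By Lemma 7(a), $\delta m$ and $\delta V$ have norm at most $C\bar d(t)$ up to time $t$, and $\|\delta R(t,u)\|_2\le C(d(u)+\bar d(t))$.

The upper left block of (12) gives
$$\|\delta K(t,u)\|_2\le C(d(u)+\bar d(t)).\tag{13}$$
In the upper right block, $\delta R$ only appears integrated over its second argument. Hence $\delta\Gamma$ has norm at most $C\bar d(t)$ up to time $t$. The equation for $a$ and (13) give the same bound for $\delta a$.

Altogether $d\le C\bar d$. Grönwall's lemma gives $d(T)\le C\Delta$, and all claims follow from the bounds above and Lemma 7(a). ∎

### A.3 Existence: Proof of Proposition 2

**Solving $\operatorname{diag}G=0$ for a given $R$.** With $A=J-K$, this equation reads
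$$K=\operatorname{diag}\sum_{p\ge1}(AR)^pA.\tag{14}$$
For $\alpha>0$, let $\omega(\tau)=e^{\alpha\tau}/(1+\alpha\tau)^2\ge1/2$ and $\|M\|_\omega=\sup_{u\le t}\|M(t,u)\|/\omega(t-u)$. Splitting the convolution at its midpoint gives $\omega*\omega\le8\omega/\alpha$. Hence $\|MM'\|_\omega\le(8/\alpha)\|M\|_\omega\|M'\|_\omega$.

Let $\bar R$ be twice the bound on the responses given by Lemma 7, and let $\bar K=2(L+1)^2\bar R$. If $\|K\|_\omega\le\bar K$ and $\alpha\ge8\bar K$, the $p$-th term of (14) has norm at most $(L+1)^{p+1}\bar R^p(8/\alpha)^{p-1}$. For large $\alpha$, the right side of (14) thus maps this ball to itself. Its Lipschitz constant is $O(1/\alpha)$, because every factor $K$ is composed with a factor $R$. So (14) has a continuous solution bounded by $C$.

**Iteration.** Given $\theta$, compute $m,R,V$. Let $K^+$ be the solution of (14) just found, and let $G$ be the corresponding operator. Set
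$$a^+=(J-K^+)m,\qquad\Gamma^+=\operatorname{diag}\big(G(V-R\Gamma R^\top)G^\top\big).$$
By Lemma 7(c), each $\Gamma_k^+$ is a covariance function. Also $\Gamma^+\preceq\operatorname{diag}(GVG^\top)$, so $\Gamma^+$ is bounded by $C$, whatever $\theta$ is.

Consider two inputs that satisfy these bounds and are at distance $d$. Lemma 7(a), the upper left block of (12), and (3) bound the Frobenius norms of $\delta R$, $\delta K^+$ and $\delta G$ at $(t,u)$ by $C(d(u)+\int_0^td)$. In $\delta a^+$ and $\delta\Gamma^+$, these three kernels are integrated over $u$, and $\delta\Gamma$ is integrated over both arguments. Hence the new distance satisfies $d^+(t)\le C\int_0^td$.

The iterates started from $\theta=0$ therefore converge uniformly, and their limit solves (1). Uniqueness is Lemma 8 with $\Delta=0$. ∎

### A.4 Random Couplings: Proof of Proposition 5

Here constants depend only on $c_0$ and $L_0$. Let $\mathcal B=\{\|J\|\le L_0\}$. On $\mathcal B$, only condition 3 of Section 3.2 needs a proof. It asks that
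$$F(W):=\Big(\sum_{k\ne l}W_{kl}^4\Big)^{1/4}\le L^p .$$
We may drop $D_0$ and $D_p$. By convexity in each $D_i$, we may assume that the other diagonal matrices have entries $\pm1$. This leaves at most $4^{np}$ words of length $p$.

**One word.** On $\mathcal B$, the map $J\mapsto W$ is $C^p$-Lipschitz in Frobenius norm. So are $F(W)$ and each $W_{kl}$, and we extend these functions to all matrices with the same constant. Let $M=\mathbb E[W\mid\mathcal B]$. Concentration gives $\mathbb E[(W_{kl}-M_{kl})^4\mid\mathcal B]\le C^p/n^2$, so
$$\mathbb E[F(W)\mid\mathcal B]\le C^p+F(M).$$

Under sign invariance, $M$ is diagonal and $F(M)=0$.

Under permutation invariance, group the indices into at most $2^p$ classes according to their signs in the $D_i$. The off-diagonal entries of $M$ are constant on each pair of classes. Each such block has Frobenius norm at most $\sqrt2$ times its operator norm, which is at most $2L_0^p$. So $F(M)\le C^p$.

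**Union bound.** By concentration, for a large enough $L$,
$$\mathbb P(\mathcal B\text{ and }F(W)>L^p)\le2e^{-4np}.$$
Summing over all words gives $\sum_{p\ge1}2\cdot4^{np}e^{-4np}\le e^{-n}$. ∎
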